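\documentclass[12pt]{article}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\core}{core}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
\Large
Sharp Friction Thresholds for Skorokhod Reflection with Adaptive Routing

\vspace{1em}
\normalsize
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study $n$ insurance firms, driven by jump processes, any of which may cover the deficit of any other at a cost of $1+\alpha$ per unit delivered. Baker and Chatterjee showed that, once a fixed matrix decides who pays, a minimal solution of the Skorokhod problem postpones ruin for as long as possible on every path. We determine how much of this optimality is left when the payers can be chosen freely. A non-anticipating rule with friction $\alpha$ can last, on every input, as long as all plans with friction $\beta$ chosen in hindsight if and only if $1+\beta\ge\prod_{k=1}^{n-1}(1+\alpha/k)$. Below this threshold neither randomization nor extra capital restores the guarantee, and the comparison fails even for ruin probabilities in a suitable compound Poisson model. For fixed matrices, and more generally for memoryless rules which only cover deficits, the best threshold is $(1+\alpha)^{n-1}$, and a ring attains it. Memory thus reduces the threshold from exponential to polynomial in $n$.
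\end{abstract}

\section{Introduction}

We work on a filtered probability space under the usual hypotheses. Time runs over $\{0-\}\cup[0,\infty)$ and all paths are c\`adl\`ag. Inequalities between vectors, and the positive and negative parts $y_+,y_-\ge0$ of a vector $y$, are taken coordinatewise. We write $\|\cdot\|$ for the $\ell^1$ norm, $e_1,\dots,e_n$ for the unit vectors and $\one$ for their sum. Let $n\ge2$. An \emph{input} is an $\R^n$-valued process
\begin{equation}\label{eq:input}
Y_t=X_{0-}+ct-Z_t,
\end{equation}
where $X_{0-},c\in\R^n_+$, and $Z$ is adapted and piecewise constant, with $Z_{0-}=0$ and finitely many jumps (of either sign) in bounded intervals. For $\alpha>0$, an \emph{$\alpha$-plan} is a pair $(L,A)$ of non-decreasing $\R^n$-valued paths which vanish at $0-$ and satisfy $\|A_t\|=(1+\alpha)\|L_t\|$ for all $t$. Its \emph{surplus} and \emph{ruin time} are
\begin{equation}\label{eq:plan}
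X_t=Y_t+L_t-A_t,\qquad \tau=\inf\{t\ge0:X_t\notin\R^n_+\}.
\end{equation}
A plan need not be adapted. The \emph{ruin time in hindsight} $\sigma_\beta$ is the supremum, taken path by path, of the ruin times of all $\beta$-plans.

\medskip

Baker and Chatterjee \cite{BC} study \eqref{eq:plan} with $A=QL$, where $Q=(q_{ij})$ is a non-negative matrix with zero diagonal and $L$ satisfies the Skorokhod conditions
\begin{equation}\label{eq:sk}
L^i_t=\sup_{s\le t}\,(Y^i_s-A^i_s)_-,\qquad 1\le i\le n.
\end{equation}
They construct a minimal solution on a maximal interval $[0,\tau^*)$. It is adapted, and yet on every path it lasts at least as long, and transfers at most as much, as any other solution with the same $Q$. If the columns of $Q$ sum to $1+\alpha$ and no transfers are made from time $\tau^*$ on, it is an $\alpha$-plan with ruin time $\tau^*$. We ask how far this optimality extends when the routing is free: for which $\beta$ can an adapted $\alpha$-plan guarantee $\tau\ge\sigma_\beta$? Theorems \ref{thm:upper} and \ref{thm:lower} show that the least such $\beta$ is
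\begin{equation}\label{eq:beta}
\beta_n(\alpha):=\prod_{k=1}^{n-1}\Big(1+\frac{\alpha}{k}\Big)-1,
\end{equation}
which is asymptotic to $n^\alpha/\Gamma(1+\alpha)$ as $n\to\infty$. Theorem \ref{thm:memoryless} shows that the best choice of $Q$ achieves exactly $(1+\alpha)^{n-1}-1$.

\medskip

In insurance terms, $Y^i$ is the stand-alone surplus of firm $i$, which has received $L^i$ and paid $A^i$ under a reinsurance agreement, and the friction $\alpha$ is a fee on transfers. The case $n=3$ shows why hindsight has value. Suppose that firm 3 is one unit short, and that a later claim will exhaust the stand-alone surplus of one of the other two firms. With hindsight, we charge the firm which will be spared, and it pays $1+\beta$. Without hindsight, the claim may hit a firm which has paid at least $(1+\alpha)/2$. That payment must be refunded, with a second fee, so the spared firm pays at least $(1+\alpha)(1+\alpha/2)$ in total. Formula \eqref{eq:beta} says that the $n$-firm version of this scenario is the worst possible one. Section \ref{sec:app} gives numerical values.

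\section{Main Results}

What is known about the choice of payers? For two firms there is nothing to choose, and the model is that of Ivanovs and Boxma \cite{IB}. In the reflected systems of \cite{Rei,BHJ,BC} the routing is prescribed. The closest results that we know of come from the competitive analysis of online algorithms. For paging with a cache of size $k$, the optimal ratio of online cost to cost in hindsight is $k$ for deterministic algorithms \cite{ST}, $1+\frac12+\dots+\frac1k$ for randomized ones \cite{FKL,MS,ACN}, and again $k$ for memoryless ones \cite{RS}. For a divisible resource shared by $n$ equidistant sites, with demands of arbitrary size, Bansal and Coester \cite{BaCo} obtain the ratio $O(\log n)$. In these problems the resource is conserved, and movement is charged to a separate account. They suggest a threshold of order $\alpha\log n$ as $\alpha\to0$. In our problem the fees come out of the reserves, so they create new deficits and compound. We find the exact threshold for every $n\ge2$ and $\alpha>0$.

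\begin{theorem}\label{thm:upper}
Let $\beta\ge\beta_n(\alpha)$. For every input there is an adapted $\alpha$-plan $(L,A)$, constructed without reference to the law of the input, such that on every path:
\begin{enumerate}
\item[(a)] $\tau\ge\sigma_\beta$, and \eqref{eq:sk} holds on $[0,\sigma_\beta)$;
\item[(b)] if $(\wt L,\wt A)$ is any $\beta$-plan, with ruin time $\wt\tau$, then the fees satisfy $\alpha\|L_t\|\le\beta\|\wt L_t\|$ for all $t<\wt\tau$.
\end{enumerate}
\end{theorem}

In the matching lower bound, the filtration is generated by $Z$ and by an arbitrary $\sigma$-field independent of $Z$. Plans may therefore be randomized, and they may depend on the law of the input.

\begin{theorem}\label{thm:lower}
Let $0<\beta<\beta_n(\alpha)$.
\begin{enumerate}
\item[(a)] For any $c_1,\dots,c_n>0$ there is a process $Z$ with non-negative jumps such that $\sigma_\beta=\infty$ even when $X_{0-}=0$, whereas for every $X_{0-}\in\R^n_+$ every adapted $\alpha$-plan has $\tau<\infty$ almost surely.
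\item[(b)] There are $\eta>0$ and an input, with $c_1,\dots,c_n>0$ and with $Z^1,\dots,Z^n$ independent compound Poisson processes with positive jumps, such that every adapted $\alpha$-plan satisfies $\bP(\tau\le1)\ge\bP(\sigma_\beta\le1)+\eta$.
\end{enumerate}
\end{theorem}

The increments of the net payments $A-L$ of an $\alpha$-plan lie in
\begin{equation}\label{eq:K}
\begin{aligned}
K_\alpha&:=\{a-\ell:\ a,\ell\in\R^n_+,\ \|a\|=(1+\alpha)\|\ell\|\}\\
&\phantom{:}=\{y:\|y_+\|\ge(1+\alpha)\|y_-\|\}=\{y:\one^\top y\ge\alpha\|y_-\|\}.
\end{aligned}
\end{equation}
This closed convex cone is a solvency cone in the sense of \cite{Kab}. It contains $\R^n_+$ (take $a=(1+\alpha)\ell$), and this fact and the bound $(a-\ell)_-\le\ell$ give the equalities in \eqref{eq:K}.

A \emph{memoryless rule} is a map $\Phi:\R^n\to\R^n$ with $y-\Phi(y)\in K_\alpha$ and $\Phi(y)\le y_+$ for all $y$. It defines an $\alpha$-plan which acts only at jump times of $Z$, through $X_t=\Phi(X_{t-}-\Delta Z_t)$. The condition $\Phi(y)\le y_+$ says that no firm gains more than its deficit. Minimal solutions for matrices with column sums $1+\alpha$ are of this form. So are the rules which charge the richest firm, or which charge all firms in proportion to their surplus.

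\begin{theorem}\label{thm:memoryless}
\begin{enumerate}
\item[(a)] Let $Q$ be the ring, with $q_{i+1,i}=1+\alpha$ (indices modulo $n$) and all other entries zero. If $1+\beta\ge(1+\alpha)^{n-1}$, then the minimal solution has $\tau^*\ge\sigma_\beta$ for every input.
\item[(b)] Let $1<1+\beta<(1+\alpha)^{n-1}$. For every memoryless rule, all $c_1,\dots,c_n>0$ and every $X_{0-}$, there is a deterministic $Z$ with finitely many jumps, all non-negative, such that $\tau<\infty=\sigma_\beta$.
\end{enumerate}
\end{theorem}

The first two theorems show that, under free routing, exact pathwise optimality stops at two firms.

\begin{corollary}\label{coro}
For $\alpha,\beta>0$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\beta\ge\beta_n(\alpha)$;
\item[(ii)] every input admits an adapted $\alpha$-plan with $\tau\ge\sigma_\beta$ almost surely;
\item[(iii)] every input with independent compound Poisson claims admits an adapted $\alpha$-plan with $\bP(\tau\le1)\le\bP(\sigma_\beta\le1)$.
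\end{enumerate}
For $\beta=\alpha$, they hold if and only if $n=2$.
\end{corollary}

\begin{remark}
The exponent $\log(1+\beta_n(\alpha))/\log(1+\alpha)$ tends to $1+\frac12+\dots+\frac1{n-1}$ as $\alpha\to0$, and to $n-1$ as $\alpha\to\infty$. It thus interpolates between the randomized and deterministic paging ratios. We borrow three ideas from online algorithms. Following an average of the states that are optimal in hindsight is the idea behind the paging algorithm of \cite{ACN} and the Steiner point method \cite{Sel}. The adversary in Theorem \ref{thm:lower} is a multiplicative version of the one in \cite{FKL}. Hitting times are used to bound memoryless algorithms in \cite{CDRS}. The main new step is to find an average whose movements can be paid for at friction $\alpha$ (Lemmas \ref{lem:cover} and \ref{lem:step}).
\end{remark}

\begin{proof}[Proof of Corollary \ref{coro}]
Theorem \ref{thm:upper} shows that (i) implies (ii), which clearly implies (iii). Theorem \ref{thm:lower}(b) shows that (iii) implies (i). Finally, $\beta_2(\alpha)=\alpha$, and $\beta_n(\alpha)>\alpha$ for $n\ge3$.
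\end{proof}

\section{Increments of a Semivalue}

Write $[n]=\{1,\dots,n\}$. A \emph{game} is a real function $v$ on the subsets of $[n]$ with $v(\emptyset)=0$. A vector $y$ is identified with the game $y(S)=\sum_{i\in S}y_i$. Put $\partial_iv(S)=v(S\cup\{i\})-v(S\setminus\{i\})$. The game is \emph{monotone} if every $\partial_iv$ is non-negative. It is \emph{convex} if every $\partial_iv$ is non-decreasing in $S$, or equivalently if $v(S)+v(S')\le v(S\cup S')+v(S\cap S')$ for all $S,S'$.

Let $\E_p$ denote the average over a random set which contains each index independently with probability $p$. Differentiating in each of the $n$ inclusion probabilities gives
\begin{equation}\label{eq:russo}
\frac{\d}{\d p}\E_p[v]=\sum_{i=1}^n\E_p[\partial_iv].
\end{equation}
We associate with $v$ the vector $\psi(v)$ with coordinates
\begin{equation}\label{eq:psi}
\psi_i(v)=(1+\alpha)\int_0^1p^\alpha\,\E_p[\partial_iv]\,\d p.
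\end{equation}
This is a semivalue in the sense of \cite{DNW}; setting $\alpha=0$ would give the Shapley value. The map $\psi$ is linear, $\psi(y)=y$ for vectors, and $\psi(v)\ge0$ for monotone $v$. If $v$ is convex, then \eqref{eq:russo} is non-decreasing in $p$. So is the probability density $(1+\alpha)p^\alpha$, and Chebyshev's integral inequality yields
\begin{equation}\label{eq:total}
\one^\top\psi(v)\ge v([n]).
\end{equation}

For a game $w$, define its monotone cover and its deficit by
\[
\ol w(S)=\max_{S'\subseteq S}w(S'),\qquad \delta(w)=\ol w([n])-w([n]).
\]
For a vector $y$, these are $y_+$ and $\|y_-\|$. The weight in \eqref{eq:psi} is chosen to make the next lemma true.

\begin{lemma}\label{lem:cover}
If $w$ is convex, then $\ol w$ is convex and monotone, and there is $d\in\R^n_+$ with $\|d\|=\delta(w)$ such that $\psi(w)+d-\psi(\ol w)\in K_\alpha$.
\end{lemma}

\begin{proof}
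Monotonicity is clear. Let $\Pi_iw(S)$ be the maximum of $w$ over the two sets $S$ and $S\setminus\{i\}$, so that $\ol w=\Pi_n\cdots\Pi_1w$. If $U$ and $U'$ attain this maximum for $S$ and $S'$, then $U\cup U'$ and $U\cap U'$ are candidates for $S\cup S'$ and $S\cap S'$. Hence $\Pi_i$ preserves convexity. Summing over the $n$ steps, it suffices to prove that for convex $w$,
\begin{equation}\label{eq:onestep}
\psi(w)+d_ie_i-\psi(\Pi_iw)\in K_\alpha,\quad\text{where}\quad d_i=\Pi_iw([n])-w([n])\ge0.
\end{equation}
The game $h=\Pi_iw-w-d_ie_i$ is given by
\[
h(S)=1_{\{i\in S\}}\,g(S),\qquad g(S)=(\partial_iw(S))_--(\partial_iw([n]))_-.
\]
The function $g$ does not depend on whether $i\in S$. By convexity it is non-increasing, and it vanishes at $[n]$. Therefore $\partial_ih=g\ge0$ and $\partial_jh\le0$ for $j\ne i$, so that $\psi_i(h)\ge0\ge\psi_j(h)$. Moreover $\E_p[h]=p\,\E_p[g]$, which vanishes at $p=0$ and $p=1$. By \eqref{eq:russo} and an integration by parts,
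\[
\one^\top\psi(h)=(1+\alpha)\int_0^1p^\alpha\frac{\d}{\d p}\big(p\,\E_p[g]\big)\,\d p
=-\alpha(1+\alpha)\int_0^1p^\alpha\,\E_p[g]\,\d p=-\alpha\psi_i(h).
\]
Thus $y=-\psi(h)$ satisfies $\one^\top y=\alpha\|y_-\|$, which gives \eqref{eq:onestep}.
\end{proof}

Given $\beta>0$, call a convex game $w$ \emph{viable} if $w([n])\ge\beta\delta(w)$, and in that case set
\[
R[w](S)=\big(\ol w(S)-(1+\beta)\delta(w)\big)_+.
\]

\begin{lemma}\label{lem:step}
If $w$ is viable, then $R[w]$ is a convex monotone game and $R[w]([n])=w([n])-\beta\delta(w)$. If also $\beta\ge\beta_n(\alpha)$, then $\psi(w)-\psi(R[w])\in K_\alpha$.
\end{lemma}

\begin{proof}
Write $\delta=\delta(w)$. If $\delta=0$, then $R[w]=\ol w$ and Lemma \ref{lem:cover} applies. Otherwise, choose $i$ outside a set on which $w$ is maximal. Since $\ol w$ is monotone and convex,
\[
0\le\ol w(\{i\})\le\ol w([n])-\ol w([n]\setminus\{i\})=0.
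\]
Let $\chi(S)=0$ for $S\subseteq\{i\}$ and $\chi(S)=1$ otherwise. The game $-\chi$ is convex, and hence so is $w'=\ol w-(1+\beta)\delta\chi$. We have $w'(S)=0$ for $S\subseteq\{i\}$, and $w'(S)=\ol w(S)-(1+\beta)\delta$ for all other $S$. It follows that $\ol{w'}=R[w]$. Viability gives $w'([n])=w([n])-\beta\delta\ge0$, so $\delta(w')=0$. Lemma \ref{lem:cover}, applied to $w'$, proves the first assertion and shows that $\psi(w')-\psi(R[w])\in K_\alpha$.

Let $d$ be the vector which Lemma \ref{lem:cover} provides for $w$. Then
\[
\psi(w)-\psi(R[w])=\big[\psi(w)+d-\psi(\ol w)\big]+\big[(1+\beta)\delta\,\psi(\chi)-d\big]+\big[\psi(w')-\psi(R[w])\big],
\]
and the first and last brackets lie in $K_\alpha$. The vector $\psi(\chi)$ is non-negative, and
\[
\|\psi(\chi)\|=(n-1)(1+\alpha)\int_0^1p^\alpha(1-p)^{n-2}\,\d p
=\frac{(1+\alpha)\,(n-1)!}{\prod_{k=1}^{n-1}(k+\alpha)}=\frac{1+\alpha}{1+\beta_n(\alpha)}.
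\]
As $\|d\|=\delta$, the middle bracket lies in $K_\alpha$ when $\beta\ge\beta_n(\alpha)$.
\end{proof}

\section{The Ruin Time in Hindsight}\label{sec:hind}

Fix any $\beta>0$ and a path of the input. We define convex monotone games $v_t$ as follows. Start from $v_{0-}=X_{0-}$, and let $v_t-Y_t$ be constant between the jumps of $Z$. At a jump time $t$, put
\begin{equation}\label{eq:rec}
w_t=v_{t-}-\Delta Z_t,\qquad v_t=R[w_t].
\end{equation}
By Lemma \ref{lem:step}, this is well defined up to the first jump time $\zeta$ at which $w_t$ is not viable, with $\zeta=\infty$ if there is none. For $t<\zeta$, let $\Lambda_t$ be the sum of $\delta(w_s)$ over the jump times $s\le t$. Then
\begin{equation}\label{eq:mass}
v_t([n])=Y_t([n])-\beta\Lambda_t.
\end{equation}
Under free routing, viability takes the place of the dual cone condition of \cite{BC}.

\begin{proposition}\label{prop}
We have $\sigma_\beta=\zeta$; in particular, $\sigma_\beta$ is a stopping time. Every $\beta$-plan $(\wt L,\wt A)$ satisfies $\|\wt L_t\|\ge\Lambda_t$ before its ruin time.
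\end{proposition}

\begin{proof}
Take a $\beta$-plan with surplus $\wt X$ and ruin time $\wt\tau$, and let
\[
G_t(S)=\wt X_t(S)+(1+\beta)\|\wt L_t\|=Y_t(S)+\wt L_t(S)+\wt A_t([n]\setminus S).
\]
The first expression shows that $G_t(S)$ is non-decreasing in $S$ when $t<\wt\tau$. The second shows that $G_t(S)-Y_t(S)$ is non-decreasing in $t$. We claim that every $t<\wt\tau$ satisfies $t<\zeta$ and
\begin{equation}\label{eq:inv}
v_t(S)+(1+\beta)\Lambda_t\le G_t(S)\quad\text{for all }S\subseteq[n].
\end{equation}
Inequality \eqref{eq:inv} holds at $0-$ and persists between jumps. At a jump time $t<\wt\tau$ it gives $w_t(S)+(1+\beta)\Lambda_{t-}\le G_t(S)$ for all $S$, and hence, by monotonicity in $S$,
\begin{equation}\label{eq:inv2}
\ol{w_t}(S)+(1+\beta)\Lambda_{t-}\le G_t(S).
\end{equation}
For $S=[n]$, in view of \eqref{eq:mass}, this reads $\Lambda_{t-}+\delta(w_t)\le\|\wt L_t\|$. Therefore
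\[
w_t([n])-\beta\delta(w_t)\ge Y_t([n])-\beta\|\wt L_t\|=\wt X_t([n])\ge0,
\]
and $w_t$ is viable. The left side of \eqref{eq:inv} is the larger of $(1+\beta)\Lambda_t$ and the left side of \eqref{eq:inv2}, and both are at most $G_t(S)$. This proves the claim, so $\sigma_\beta\le\zeta$. Taking $S=\emptyset$ in \eqref{eq:inv} gives $\Lambda_t\le\|\wt L_t\|$.

\medskip

For the reverse inequality, let $\core(w)$ be the set of vectors $y$ with $y([n])=w([n])$ and $y(S)\ge w(S)$ for all $S$. A convex game has a non-empty core \cite{Sha}. Edmonds' min-max theorem \cite{Edm}, applied to the submodular function $x-w$, states that for convex $w$ and any $x\in\R^n$,
\[
\min_{y\in\core(w)}\|(y-x)_+\|=\max_{S\subseteq[n]}\big(w(S)-x(S)\big).
\]
Let $t<\zeta$ be a jump time, $\delta=\delta(w_t)$ and $x\in\core(v_t)$. For $w=w_t$ the right side is at most $(1+\beta)\delta$. A minimizer $y$ has $\one^\top(y-x)=\beta\delta$, and therefore $\|(y-x)_-\|\le\delta$. By \eqref{eq:K}, $y-x\in K_\beta$. So each point of $\core(v_t)$ is reached by a transfer with friction $\beta$ from a point of $\core(w_t)=\core(v_{t-})-\Delta Z_t$. Between jumps the core moves with velocity $c$, and it lies in $\R^n_+$ because $v_t$ is monotone. By induction over the jumps, for every $t<\zeta$ each point of $\core(v_t)$ is the surplus at time $t$ of a $\beta$-plan which is solvent on $[0,t]$. Hence $\sigma_\beta\ge\zeta$.
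\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

The plan treats $\psi(v_t)$ as a target which it could reach at any moment, and moves towards it only as far as the deficits require.

\begin{proof}
We make transfers only at jump times $t<\sigma_\beta$, and we maintain
\begin{equation}\label{eq:target}
X_t\ge0\quad\text{and}\quad X_t-\psi(v_t)\in K_\alpha.
\end{equation}
This holds at $0-$. It persists between jumps, where $X_t$ and $\psi(v_t)$ both move with velocity $c$. At a jump time $t<\sigma_\beta$, let $y=X_{t-}-\Delta Z_t$ and $f=y-\psi(v_t)$. By Proposition \ref{prop} and Lemma \ref{lem:step},
\[
f=\big[X_{t-}-\psi(v_{t-})\big]+\big[\psi(w_t)-\psi(R[w_t])\big]\in K_\alpha.
\]
Since $\psi(v_t)\ge0$, we have $y_-\le f_-$ and $f_+\le y_+$. Set
\begin{equation}\label{eq:rule}
\Delta L_t=y_-,\qquad \Delta A_t=\theta f_+,\qquad\text{where}\quad\theta=\frac{(1+\alpha)\|y_-\|}{\|f_+\|},
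\end{equation}
with $\theta=0$ if $y_-=0$. From $\|f_+\|\ge(1+\alpha)\|f_-\|$ we get $\theta\le1$, so $X_t=y_+-\theta f_+\ge0$. Furthermore
\[
X_t-\psi(v_t)=(1-\theta)f_+-(f_--y_-),\qquad (1-\theta)\|f_+\|\ge(1+\alpha)\|f_--y_-\|.
\]
Hence \eqref{eq:target} holds at time $t$, and by induction $\tau\ge\sigma_\beta$.

The plan is adapted, because \eqref{eq:rec} and \eqref{eq:rule} use only the path up to time $t$. The process $L^i$ increases only when $y_i<0$, in which case $X^i_t=0$. Uniqueness for the one-dimensional Skorokhod problem now gives \eqref{eq:sk}, which completes (a). For (b), combine \eqref{eq:target}, \eqref{eq:total} and \eqref{eq:mass}:
\[
Y_t([n])-\alpha\|L_t\|=X_t([n])\ge\one^\top\psi(v_t)\ge v_t([n])=Y_t([n])-\beta\Lambda_t.
\]
By Proposition \ref{prop}, $\alpha\|L_t\|\le\beta\Lambda_t\le\beta\|\wt L_t\|$ for $t<\wt\tau$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

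Fix $\varepsilon>0$ with $(1+\beta_n(\alpha))(1-n\varepsilon)>1+\beta$. Consider an $\alpha$-plan and times $t_0<t_1<\dots<t_n$, where $t_0=0-$ is allowed. Let $H_k$ be the increment of $A-L$ from time $t_0$ to time $t_k$. Call an ordering $i_1,\dots,i_n$ of the firms \emph{adverse} if, for each $1\le k<n$, the index $i_{k+1}$ is the smallest maximizer of $H^i_k$ over $i\notin\{i_1,\dots,i_k\}$. In other words, the next firm is always the one which has paid most among those that remain.

\begin{lemma}\label{lem:stress}
Let $i_1,\dots,i_n$ be adverse, $s>0$ and $b=s\big((1+\beta)e_{i_n}-e_{i_1}\big)$. If
\begin{equation}\label{eq:stress}
X^i_{t_0}+Y^i_{t_k}-Y^i_{t_0}\le b_i+\varepsilon s\quad\text{for all }1\le k\le n\text{ and }i\in\{i_1,\dots,i_k\},
\end{equation}
then $\tau\le t_n$.
\end{lemma}

\begin{proof}
Suppose that $\tau>t_n$, and put $g_k=H_k+se_{i_1}-\varepsilon s\one$. From $X_{t_k}\ge0$ and \eqref{eq:stress} we obtain
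\begin{equation}\label{eq:signs}
g_k^{i_l}\le0\quad\text{for }l\le\min(k,n-1),\qquad g_n^{i_n}\le(1+\beta)s.
\end{equation}
Let $u_k$ be the vector with entries $1+\alpha$ at $i_1,\dots,i_k$ and $1$ elsewhere. Then $u_k^\top y\ge0$ for all $y\in K_\alpha$, and $K_\alpha$ contains $H_1$ and each $g_{k+1}-g_k$. Put $V_k=u_k^\top g_k$. First, $V_1\ge(1+\alpha)(1-n\varepsilon)s$. Next, for $1\le k\le n-2$, the choice of $i_{k+1}$ and \eqref{eq:signs} give
\[
(n-k)\,g_k^{i_{k+1}}\ge\sum_{l>k}g_k^{i_l}\ge V_k,
\]
and consequently
\[
V_{k+1}\ge u_{k+1}^\top g_k=V_k+\alpha g_k^{i_{k+1}}\ge\Big(1+\frac{\alpha}{n-k}\Big)V_k.
\]
Finally,
\[
g_n^{i_n}\ge u_{n-1}^\top g_n\ge V_{n-1}\ge(1+\beta_n(\alpha))(1-n\varepsilon)s>(1+\beta)s,
\]
which contradicts \eqref{eq:signs}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
The input consists of rounds $r=1,2,\dots$. Round $r$ has size $s=r!$ and begins at the time $t_0$ when the previous round ends, with $t_0=0$ for $r=1$. Put $t_k=t_0+(1+\beta)s/\min_ic_i+k$ for $1\le k\le n$. The round ends at $t_n$. Draw a uniform ordering $i_1,\dots,i_n$, independently for each round, and define $b$ as in Lemma \ref{lem:stress}. At time $t_k$, each firm $i\in\{i_1,\dots,i_k\}$ receives the claim which makes $Y^i_{t_k}-Y^i_{t_0}=b_i$. There are no other claims. The choice of $t_k$ makes all of these claims positive.

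With hindsight, let firm $i_n$ pay $(1+\beta)s$ at time $t_1$, so that firm $i_1$ receives $s$. The premiums collected since $t_0$ cover this payment. If all surpluses vanish at $t_0$, then they stay non-negative during the round and vanish again at $t_n$. Thus $\sigma_\beta=\infty$ for $X_{0-}=0$.

Now take any $X_{0-}$ and any adapted $\alpha$-plan. If the plan is solvent at the start of round $r$, then
\[
\|X_{t_0}\|\le Y_{t_0}([n])=\|X_{0-}\|+\beta\sum_{m=1}^{r-1}m!,
\]
which is at most $\varepsilon\,r!$ for all large $r$. In that case \eqref{eq:stress} holds. The vector $H_k$ is $\calF_{t_k}$-measurable, and given $\calF_{t_k}$ the index $i_{k+1}$ is uniform on the $n-k$ remaining firms. So, conditionally on the earlier rounds, each ordering is adverse with probability $1/(n-1)!$. Almost surely infinitely many orderings are adverse, and Lemma \ref{lem:stress} gives $\tau<\infty$.
\end{proof}

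\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Let $\lambda=\frac13(2en)^{-n}$ and fix an integer $r\ge n/\lambda^2$. For a large $M>1+\beta$, put $m_0=1$ and $m_i=Mm_{i-1}$. Firm $n$ starts from $0$ and receives claims of size $1$ at rate $\lambda$. Firm $i<n$ starts from $m_i$ and receives claims at rate $1$, of size $m_i$ or $m_i-1-\beta$ with equal probability. All premium rates equal a small number $c_0\in(0,\varepsilon]$. Write $W=X_{0-}-Z_1$, so that $Y_1=W+c_0\one$.

If $W\in K_\beta$, then making the net payments $W$ at time $0$ keeps all firms solvent until the first claim after time $1$, so $\sigma_\beta>1$. If $Y_1\notin K_\alpha$, then every $\alpha$-plan has $\tau\le1$, because $Y_1=X_1+(A_1-L_1)$. Fix an adapted $\alpha$-plan. We estimate the probabilities of the two ways in which the outcomes can differ.

\medskip

\emph{Step 1: $\bP(\sigma_\beta\le1<\tau)\le2\lambda^2$.} Let $N_i$ be the number of claims of firm $i$ in $[0,1]$. The event $F=\{N_n\le1,\ \max_{i<n}N_i\le r\}$ has probability at least $1-\lambda^2-n/r\ge1-2\lambda^2$. We show that, for $M$ large, on $F$ we have $W\in K_\beta$ or $W\notin K_\alpha$.

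Suppose that $N_i\ne1$ for some $i<n$, and take the largest such $i$. Then $|W_i|\ge m_i-r(1+\beta)$, while $|W_j|\le r(2+\beta)m_{i-1}$ for $j\ne i$. So $W/|W_i|$ is uniformly close to $e_i$ or to $-e_i$ when $M$ is large. The first of these is interior to $K_\beta$, and the second lies outside the closed cone $K_\alpha$. Suppose instead that $N_i=1$ for all $i<n$. Then $W_i\in\{0,1+\beta\}$ for $i<n$, and $W_n\in\{0,-1\}$. Hence $W\in K_\beta$, unless $W=-e_n\notin K_\alpha$.

Fix such an $M$. Since $W$ takes finitely many values on $F$, we may choose $c_0$ so small that, on $F$, $W\notin K_\alpha$ implies $Y_1\notin K_\alpha$. These choices do not depend on the plan, and they make $F$ disjoint from $\{\sigma_\beta\le1<\tau\}$.

\medskip

\emph{Step 2: $\bP(\tau\le1<\sigma_\beta)\ge3\lambda^2$.} Take $t_0=0-$ and $t_k=k/n$, and let $i_1,\dots,i_n$ be the adverse ordering with $i_1=n$. Each $i_{k+1}$ is $\calF_{t_k}$-measurable. Let $E$ be the event that, for every $k$, the interval $(t_{k-1},t_k]$ contains exactly one claim, that this claim hits firm $i_k$, and that its size is $m_{i_k}$ if $1<k<n$ and $m_{i_n}-1-\beta$ if $k=n$. By independence of increments,
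\[
\bP(E)=e^{-(n-1+\lambda)}\,\frac{\lambda}{n}\,(2n)^{1-n}\ge3\lambda^2.
\]
On $E$, condition \eqref{eq:stress} holds with $s=1$, so $\tau\le1$. Also $W=b\in K_\beta$ on $E$, so $\sigma_\beta>1$.

\medskip

Subtracting the two bounds proves the statement with $\eta=\lambda^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:memoryless}}

For a non-negative matrix $Q$ with zero diagonal, let
\[
C=\{u\ge0:u^\top(I-Q)\le0\},\qquad C^*=\{y:u^\top y\ge0\text{ for all }u\in C\}.
\]
We use the following facts from \cite[Theorem 1, Corollary 1 and their proofs]{BC}. The set $\{\ell\ge0:y+(I-Q)\ell\ge0\}$ is non-empty exactly when $y\in C^*$. It then has a least element, since it is closed and stable under coordinatewise minima. The minimal solution changes $L$ only at jump times, where $\Delta L_t$ is this least element for $y=X_{t-}-\Delta Z_t$. The time $\tau^*$ is the first jump time at which $y\notin C^*$.

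\begin{lemma}\label{lem:crit}
The minimal solution satisfies $\tau^*\ge\sigma_\beta$ for every input if and only if $u_i\le(1+\beta)u_j$ for all $u\in C$ and all $i,j$.
\end{lemma}

\begin{proof}
Suppose that the condition fails for some $u,i,j$. Start from $(1+\beta)e_j$ and let the only claim be $e_i$, at time $0$. Then $\tau^*=0$ and $\sigma_\beta=\infty$.

Suppose that the condition holds. The vectors $(1+\beta)e_j-e_i$ generate $K_\beta$, so $K_\beta\subseteq C^*$. Take a $\beta$-plan with surplus $\wt X$ and ruin time $\wt\tau$. We show that the minimal solution exists on $[0,\wt\tau)$ and satisfies $X-\wt X\in C^*$ there. The difference starts at $0$, and the transfers of the $\beta$-plan add elements of $K_\beta$ to it. At a jump time $t<\wt\tau$, the vector $y=X_{t-}-\Delta Z_t$ therefore satisfies $y-\wt X_t\in C^*$, by induction. So there is $\ell\ge0$ with $y+(I-Q)\ell\ge\wt X_t\ge0$. It follows that $y\in C^*$ and $\Delta L_t\le\ell$. Then $X_t-\wt X_t+(I-Q)(\ell-\Delta L_t)\ge0$, which shows that $X_t-\wt X_t\in C^*$.
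\end{proof}

\begin{lemma}\label{lem:kac}
Suppose that all column sums of $Q$ are at least $1+\alpha$, and let $1<\kappa<(1+\alpha)^{n-1}$. Then some $u\in C$ has largest entry $1$ and smallest entry at most $1/\kappa$.
\end{lemma}

\begin{proof}
Consider the Markov chain whose transition matrix $P$ has entries $p_{kl}=q_{lk}/\sum_mq_{mk}$. Every $u\ge0$ with $u\le(1+\alpha)Pu$ belongs to $C$. If the chain is reducible, take the indicator of a non-empty proper closed set of states.

Otherwise, choose a state $j$ of stationary probability at most $1/n$, and let $T_k$ be the time to reach $j$ from $k$, with $T_j=0$. By Kac's formula for the mean return time, $1+\sum_kp_{jk}\E[T_k]\ge n$. Hence $\E[T_k]\ge n-1$ for some $k$. For $m\ge1$, put $u_k=\E[(1+\alpha)^{\min(T_k,m)}]$. Conditioning on the first step gives $u_k\le(1+\alpha)(Pu)_k$ for $k\ne j$. The same inequality holds at $j$, since $u_j=1$ and $u\ge\one$. By Jensen's inequality and monotone convergence, $\max_ku_k\ge\kappa$ for large $m$. It remains to normalize $u$.
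\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:memoryless}]
For the ring, every $u\in C$ satisfies $u_i\le(1+\alpha)u_{i+1}$ for all $i$. Hence $u_i\le(1+\alpha)^{n-1}u_j$ for all $i,j$, and Lemma \ref{lem:crit} gives (a).

\medskip

For (b), fix $\kappa$ with $1+\beta<\kappa<(1+\alpha)^{n-1}$. Choose $s$ with $s\big(1-(1+\beta)/\kappa\big)>n$, and put $M=(1+\beta)s$. Since the premium rates are positive, we can present the rule with any vector $y\le M\one$: we wait until all of its surpluses exceed $M$, and then choose positive claims with $X_{t-}-\Delta Z_t=y$.

Let $y^{(k)}$ have entry $-1$ at $k$ and $M$ elsewhere. If $\Phi(y^{(k)})\notin\R^n_+$ for some $k$, then presenting $y^{(k)}$ once proves the claim, because $y^{(k)}\in K_\beta$. Otherwise, the two conditions on $\Phi$ imply that
\[
\Phi(y^{(k)})-y^{(k)}=(I-Q)e_k,\qquad 1\le k\le n,
\]
for a non-negative matrix $Q$ with zero diagonal and column sums at least $1+\alpha$. Take $u$ from Lemma \ref{lem:kac}, with $u_i=1$ and $u_j\le1/\kappa$. Our $\beta$-plan makes the net payments $b=s\big((1+\beta)e_j-e_i\big)$ at the time of the first claim, and does nothing else.

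Let $D$ denote $b$ plus the net amounts that the firms have received so far under the rule. When a vector $y$ is presented, the surplus of the $\beta$-plan is $y-D$, where $D$ is evaluated before the rule responds. Initially $D=b$, so that
\begin{equation}\label{eq:D}
u^\top D<-n\quad\text{and}\quad D\le M\one.
\end{equation}
As $0\le u\le\one$, \eqref{eq:D} implies that $D_k\le-1$ for some $k$. Present $y^{(k)}$. The $\beta$-plan stays solvent, since $y^{(k)}\ge D$, and the rule adds $(I-Q)e_k$ to $D$. This does not increase $u^\top D$, because $u\in C$. It leaves $D_k\le0$ and increases no other entry, so \eqref{eq:D} is preserved. It also lowers $\one^\top D$ by at least $\alpha$.

After finitely many such steps, $\one^\top D<0$. Now present $y=D$ and issue no further claims. The surplus of the $\beta$-plan is $0$ at this time and non-negative afterwards, so $\sigma_\beta=\infty$. The rule is ruined, since $\one^\top\Phi(D)\le\one^\top D<0$.
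\end{proof}

\section{Application to Reinsurance}\label{sec:app}

We can grade a reinsurance agreement with friction $\alpha$ by the least $\beta$ for which it satisfies $\tau\ge\sigma_\beta$ on every input. Whatever the law of the claims, and on every horizon, its ruin probability is then at most that of any strategy with friction $\beta$, including the optimal control for that law.

A natural extension of the two-firm example in \cite{BC} is equal sharing, with $q_{ij}=(1+\alpha)/(n-1)$ for $i\ne j$. If $u\in C$ has largest entry $1$ and smallest entry $\theta$, then the constraint at the largest entry gives $n-1\le(1+\alpha)(n-2+\theta)$. Therefore
\[
\theta\ge\theta_0:=\frac{(1-(n-2)\alpha)_+}{1+\alpha},
\]
and the bound is attained by $(1,\dots,1,\theta_0)\in C$. By Lemma \ref{lem:crit}, the least $\beta$ for equal sharing is $(n-1)\alpha/(1-(n-2)\alpha)$ when $(n-2)\alpha<1$. For $(n-2)\alpha\ge1$, no finite $\beta$ suffices. Table \ref{tab} compares the three agreements at the value $\alpha=0.05$ used in \cite{BC}.

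\begin{table}[h]
\centering
\begin{tabular}{l|ccccc}
 & $n=2$ & $n=3$ & $n=10$ & $n=22$ & $n=100$\\ \hline
Equal sharing & 0.050 & 0.105 & 0.750 & $\infty$ & $\infty$\\
Ring (best memoryless rule) & 0.050 & 0.103 & 0.551 & 1.786 & 124.2\\
Rule \eqref{eq:rule} (best adapted rule) & 0.050 & 0.076 & 0.150 & 0.198 & 0.293
\end{tabular}
\caption{The least $\beta$ such that $\tau\ge\sigma_\beta$ on every input, for $\alpha=0.05$.}
\label{tab}
\end{table}

These are worst-case values. The inputs in the lower bounds are built for the purpose, and we do not claim that the same ranking holds for the ruin probabilities under a given law of claims. As written, the rule \eqref{eq:rule} stores the $2^n$ values of $v_t$, and we do not know whether $\beta_n(\alpha)$ can be attained in time polynomial in $n$. Our proofs also use that all pairs of firms face the same friction, and the thresholds for frictions which depend on the pair remain to be found.

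\end{document}
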